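# A Short Proof of the Computational Time Bound for the UMDA on LeadingOnes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Tang, Chen, and Yao proved that the univariate marginal distribution algorithm (UMDA) without margins solves the LeadingOnes problem within an explicit linear number of generations, with overwhelming probability. They assume that the algorithm selects $M=\omega(n^{2+\alpha}\log n)$ out of $N$ individuals, where $\alpha>0$ and $M/N\in(0,1)$ are constants. This paper gives a short proof of their theorem at full strength. We describe truncation selection as a sieve that reads one bit position at a time, which yields an exact formula for the model update. The theorem then follows from one tail estimate and a telescoping product, with Hoeffding's lemma as the only imported result. The same formula gives the leading constant. For constant $M/N$, polynomial $N$, and $M=\omega(n\log n)$, the UMDA without margins needs $(1\pm\varepsilon)\,n/\log_2(N/M)$ generations with overwhelming probability, for each fixed $\varepsilon>0$.**

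***Index Terms*—Estimation of distribution algorithms, first hitting time, LeadingOnes, truncation selection, univariate marginal distribution algorithm.**

## I. INTRODUCTION

Estimation of distribution algorithms (EDAs) optimize a function by repeatedly sampling a probabilistic model and fitting it to the better samples. Among the simplest is the univariate marginal distribution algorithm (UMDA) [12]. It samples $N$ bit strings of length $n$, keeps the best $M$, and uses their bit frequencies as the next model. Even here, an analysis has to separate two effects acting on every frequency: selection and sampling error.

Droste [7] began the rigorous study of the time complexity of EDAs with the compact genetic algorithm. Chen *et al.* [2] then analyzed the UMDA with finite populations. Their main result [2, Theorem 2] bounds its first hitting time on LeadingOnes. The proof builds a deterministic comparison system and follows it through $n$ stages, estimating the deviations in each. Dang and Lehre [3], and later Dang *et al.* [4], applied the level-based theorem to the UMDA with margins, that is, with frequencies kept away from 0 and 1. Under sufficient selection pressure, they bounded the expected time even for logarithmic populations. Wu *et al.* [13] studied the more general cross-entropy algorithm on the same problem.

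The closest work, and the simplest earlier analysis known to us, is by Doerr and Krejca [5]. They proved a high-probability bound of order $n/\log(N/M)$ generations for polynomial $N$, stated for margins $1/n$, $M\ge128\,n\ln n$, and $N/M$ at least a constant above $4e$. Their proof first invokes the genetic drift theorem of Doerr and Zheng [6], which combines a martingale bound for neutral bits with a stochastic domination argument for the other bits. It then uses a further concentration argument to move a critical position through the string, and ends with a waiting phase.

This paper reproves [2, Theorem 2] for every constant $M/N\in(0,1)$, including its explicit time bound and its probability bound. The separate results of [2] on BVLeadingOnes are not treated. The simplification has two sources. First, one exact formula describes the update of every bit, whether it has converged, is under selection, or is drifting. Hence a single tail estimate suffices, and no domination argument is needed. Second, the selection factors in this formula multiply to exactly $N/M$ in each generation before convergence. Hence we never need to know which bit is making progress, and there are no stages or critical positions.

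Three ingredients have precedents. Lehre and Nguyen [11] revealed the population one bit position at a time. Bounding accumulated sampling errors by the Hoeffding–Azuma method [1], [9] is the approach of [6]. Finally, Haldane's cost of natural selection [8], which Kimura [10] interpreted as information, expresses the idea that the initial frequency of an allele determines the total selection needed to fix it. Our contribution is the exact finite-population formula (Lemma 1) and its use in Section IV.

Section II fixes the notation. Sections III and IV contain the entire proof. Sections V and VI give two by-products, a lower bound and a version with margins, and Section VII concludes.

## II. THE ALGORITHM AND ITS TIME COMPLEXITY MEASURES

### A. UMDA With Truncation Selection

The function to be maximized is

$$\mathrm{LeadingOnes}(x)=\sum_{i=1}^n\prod_{j=1}^i x_j,\qquad x\in\{0,1\}^n,$$

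with optimum $x^*=(1,\dots,1)$. Table I shows the algorithm. Throughout, $N>M\ge1$ are integers.

**TABLE I. UMDA without margins**

> Set $p_{0,j}=1/2$ for $j=1,\dots,n$. For $t=0,1,2,\dots$:
>
> 1. Sample a population $\xi_{t+1}$ of $N$ individuals. All bits are drawn independently, and bit $j$ equals 1 with probability $p_{t,j}$.
> 2. Select the $M$ fittest individuals, breaking ties uniformly at random.
> 3. Let $p_{t+1,j}$ be the fraction of selected individuals whose bit $j$ equals 1.

Random tie-breaking is the standard convention [5]. It is implicit in [2], where selection acts as a simple random sample on bits that do not affect fitness. It amounts to shuffling the individuals and then preferring smaller indices. Since the individuals are independent and identically distributed given the model, we may omit the shuffle and break ties by index.

### B. First Hitting Time and Convergence Time

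As in [2], the first hitting time and the convergence time are

$$\tau=\min\{t: x^*\in\xi_{t+1}\},\qquad T=\min\{t: p_{t,1}=\dots=p_{t,n}=1\}.$$

If $T$ is finite, then $x^*\in\xi_T$, and so $\tau<T$. A probability is *overwhelming* if it is $1-n^{-\omega(1)}$.

## III. AN APPROACH TO ANALYZING UMDA WITH FINITE POPULATIONS

### A. Selection as a Sieve

Write $\xi_{t+1}$ as an $N\times n$ matrix with one individual per row, and let $S_{t,0}$ be the set of all rows. For $j=1,\dots,n$, obtain $S_{t,j}$ from $S_{t,j-1}$ by the following step.

> *Delete rows having a 0 in column $j$, largest index first, until no such row is left or only $M$ rows remain.*

Thus $|S_{t,j}|\ge M$, and $S_{t,j}$ depends only on the first $j$ columns. Define

$$f_{t,j}=\text{the fraction of ones in column } j \text{ among the rows of } S_{t,j-1},$$

$$\rho_{t,j}=\frac{|S_{t,j-1}|}{|S_{t,j}|}\ \ge 1 .$$

***Lemma 1:*** On LeadingOnes, for all $t$ and $j$,

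$$p_{t+1,j}=\rho_{t,j}\,f_{t,j}. \tag{1}$$

Moreover, $\prod_{j=1}^n\rho_{t,j}\le N/M$, with equality unless every individual selected from $\xi_{t+1}$ is $x^*$.

*Proof:* By the stopping rule,

$(\ast)$ after step $j$, either all remaining rows have a 1 in column $j$, or exactly $M$ rows remain and nothing more is deleted.

So when a row is deleted in step $j$, all rows still present begin with $j-1$ ones. The deleted row has fitness $j-1$, the lowest present, and it has the largest index among the rows of that fitness. The sieve therefore always deletes the worst remaining individual.

If $|S_{t,n}|=M$, then $S_{t,n}$ is the selected set. Otherwise, by $(\ast)$, all rows of $S_{t,n}$ equal $x^*$, and so do all selected individuals. In both cases, $p_{t+1,j}$ is the fraction of ones in column $j$ among $S_{t,n}$. By $(\ast)$, this equals the fraction among $S_{t,j}$, which is $\rho_{t,j}f_{t,j}$ because step $j$ deletes only zeros. Finally, the product of the $\rho_{t,j}$ telescopes to $N/|S_{t,n}|$. ∎

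If there were no sampling errors, that is, if $f_{t,j}=p_{t,j}$, then the probability $\prod_j p_{t,j}$ of sampling $x^*$ would start at $2^{-n}$ and grow by the factor $N/M$ per generation until convergence. It remains to control the errors.

### B. Accumulated Sampling Errors

We use Hoeffding's lemma [9] in the following form. If $X$ is the average of $r$ independent $\{0,1\}$-valued variables with mean $p$, then

$$\mathbb E\big[e^{\lambda(p-X)}\big]\le e^{\lambda^2/(8r)}\qquad\text{for all real }\lambda. \tag{2}$$

Let $D_{t,j}=\sum_{s=0}^{t-1}(f_{s,j}-p_{s,j})$, so that $D_{0,j}=0$.

***Lemma 2:*** Let $K\ge1$ be an integer and $\eta>0$. With probability at least $1-nKe^{-2M\eta^2/K}$, we have $D_{t,j}\ge-\eta$ for all $t\le K$ and all $j$.

*Proof:* Condition on $\xi_1,\dots,\xi_s$ and on the first $j-1$ columns of $\xi_{s+1}$. This fixes $D_{s,j}$, $p_{s,j}$, and $S_{s,j-1}$. The variable $f_{s,j}$ is then the average of $|S_{s,j-1}|\ge M$ independent bits with mean $p_{s,j}$. By (2),

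$$\mathbb E\big[e^{-\lambda D_{s+1,j}}\big]\le e^{\lambda^2/(8M)}\,\mathbb E\big[e^{-\lambda D_{s,j}}\big].$$

Iterating, and applying Markov's inequality with $\lambda=4M\eta/K$, we get for $1\le t\le K$

$$\mathbb P(D_{t,j}<-\eta)\le e^{-\lambda\eta+K\lambda^2/(8M)}=e^{-2M\eta^2/K}.$$

A union bound over the $nK$ pairs $(t,j)$ completes the proof. ∎

## IV. WORST CASE ANALYSIS ON LEADINGONES

***Theorem 1:*** Let $N>M\ge1$ and $0<\eta<1/2$. Let $K$ be the least integer with $(\frac12-\eta)^n(N/M)^K>1$, that is,

$$K=\left\lfloor \frac{n\ln\frac{2}{1-2\eta}}{\ln(N/M)}\right\rfloor+1 .$$

Then the UMDA of Table I on LeadingOnes satisfies $\tau<T\le K$ with probability at least $1-nKe^{-2M\eta^2/K}$.

*Proof:* Assume the event of Lemma 2, so that $c_{t,j}=\eta+D_{t,j}\ge0$ for all $t\le K$ and all $j$. For $t<K$, equation (1) and $\rho_{t,j}\ge1$ give

$$p_{t+1,j}-c_{t+1,j}\ \ge\ \rho_{t,j}\,(f_{t,j}-c_{t+1,j})\ =\ \rho_{t,j}\,(p_{t,j}-c_{t,j}). \tag{3}$$

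Consequently,

$$1\ \ge\ p_{K,j}-c_{K,j}\ \ge\ \Big(\frac12-\eta\Big)\prod_{t=0}^{K-1}\rho_{t,j}. \tag{4}$$

If $T>K$, then Lemma 1 gives $\prod_j\rho_{t,j}=N/M$ for every $t<K$. Multiplying (4) over $j$ yields $1\ge(\frac12-\eta)^n(N/M)^K$, contrary to the choice of $K$. ∎

The theorem of Chen *et al.* is the case $\eta=1/8$.

***Corollary 1 ([2, Theorem 2]):*** Let $\alpha>0$ and $\beta\in(0,1)$ be constants, let $M=\beta N=\omega(n^{2+\alpha}\log n)$, and let $\delta\in(\max\{0,1-2\beta\},\,1-\beta)$ be a constant. Then the UMDA of Table I on LeadingOnes satisfies

$$\tau<\bar\tau=\frac{n\left(\ln\frac{eM}{N}-\ln(1-\delta)\right)}{\ln(1-\delta)+\ln\frac NM}+2n$$

with probability $1-e^{-\Omega(M/n)}$. In particular, this holds with probability at least

$$\Big(1-n^{-\omega(n^{2+\alpha})\delta^2}\Big)^{\bar\tau}\Big(1-n^{-(1-n^{-1-\alpha/2})^2\,\omega(1)}\Big)^{2(n-1)\bar\tau}. \tag{5}$$

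*Proof:* Put $G=(1-\delta)N/M$, so that $1<G<N/M$. Take $\eta=1/8$ in Theorem 1. Since $\ln(8/3)<1$,

$$K\le\frac{n}{\ln(N/M)}+1\le\frac{n}{\ln G}+n=\frac{n(1-\ln G)}{\ln G}+2n=\bar\tau .$$

As $K=O(n)$ and $M/n=\omega(\log n)$, the failure probability is at most $nKe^{-M/(32K)}=e^{-\Omega(M/n)}$.

For the comparison with (5), write $g(n)$ for the function denoted there by $\omega(1)$. Expression (5) is at most $1-n^{-g(n)}$. Our bound exceeds this for large $n$ whenever $g(n)=o(M/(n\log n))$. That range includes the order $M/(n^{2+\alpha}\log n)=\omega(1)$ obtained in [2]. ∎

The same event gives $T\le\bar\tau$, so the convergence statement that follows the proof in [2] is recovered too. For an overwhelming probability alone, $M=\omega(n\log n)$ is enough.

## V. BEST CASE ANALYSIS ON LEADINGONES

Lemma 1 also gives a lower bound. For the UMDA with margins, lower bounds appear in [5] and [11], the former tight up to a constant factor. We are not aware of an earlier determination of the leading constant.

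***Theorem 2:*** For all $N>M\ge1$ and integers $t\ge0$, the UMDA of Table I on LeadingOnes satisfies

$$\mathbb P(\tau\le t)\le(t+1)\,N\,2^{-n}(N/M)^t. \tag{6}$$

Suppose further that $M/N$ is constant, $N$ is polynomial in $n$, and $M=\omega(n\log n)$. Let $L=n/\log_2(N/M)$. Then for each constant $\varepsilon\in(0,1)$, with overwhelming probability,

$$(1-\varepsilon)L\le\tau<T\le(1+\varepsilon)L .$$

*Proof:* Let $P_s=\prod_jp_{s,j}$. Lemma 1 gives $P_{s+1}\le(N/M)\prod_jf_{s,j}$. Given the earlier populations and the first $j-1$ columns of $\xi_{s+1}$, the values $f_{s,1},\dots,f_{s,j-1}$ are fixed and $f_{s,j}$ has mean $p_{s,j}$. Averaging over columns $n,n-1,\dots,1$ in turn therefore gives $\mathbb E[\prod_jf_{s,j}]=\mathbb E[P_s]$. Hence

$$\mathbb E[P_s]\le2^{-n}(N/M)^s .$$

Since $\mathbb P(x^*\in\xi_{s+1})\le N\,\mathbb E[P_s]$, summing over $s\le t$ proves (6).

At $t=\lfloor(1-\varepsilon)L\rfloor$, the right side of (6) is at most $(L+1)N2^{-\varepsilon n}=n^{-\omega(1)}$. For the upper bound, apply Theorem 1 with a constant $\eta$ so small that $\log_2\frac2{1-2\eta}<1+\varepsilon$. ∎

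## VI. UMDA WITH MARGINS

The UMDA with margins $m\in[0,1/2]$ moves each updated frequency to the nearest point of $[m,1-m]$. The proof of Theorem 1 can treat this as an additional error of $m$ per generation.

***Theorem 3:*** Let $N$, $M$, $\eta$, and $K$ be as in Theorem 1, and assume $mK<\eta$. Then the UMDA with margins $m$ on LeadingOnes satisfies $\tau<K$ with probability at least $1-nKe^{-2M(\eta-mK)^2/K}$.

*Proof:* Equation (1) now describes the frequency before the margins are applied. The margins lower it by at most $m$, so $p_{t+1,j}\ge\rho_{t,j}(f_{t,j}-m)$.

The proof of Lemma 2 is unaffected by the margins. Apply it with $\eta-mK$ in place of $\eta$. With the stated probability, $c_{t,j}=\eta-mt+D_{t,j}\ge0$ for all $t\le K$ and all $j$. Then (3) holds with $f_{t,j}-m$ in place of $f_{t,j}$, and (4) follows. If $\tau\ge K$, none of $\xi_1,\dots,\xi_K$ contains $x^*$. Thus $\prod_j\rho_{t,j}=N/M$ for all $t<K$, which gives the same contradiction. ∎

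For example, take $m=1/n$, $\eta=1/4$, $N/M\ge4^5$, and $n\ge40$. Then $K\le n/5+1$ and $\eta-mK\ge1/40$. Hence $\tau\le n/\log_4(N/M)$ with probability at least $1-n^2e^{-M/(800n)}$. This recovers the order of the upper bound in [5], although with more demanding constants in the conditions on $M$ and $N/M$.

## VII. CONCLUSION

On LeadingOnes, truncation selection multiplies each sampled frequency by a factor of at least 1, and until convergence these factors have product $N/M$ in every generation. When the accumulated sampling errors are small, each bit can absorb a total factor of only about 2. Comparing the two products proves the LeadingOnes theorem of Chen *et al.* Under the assumptions of Theorem 2, the resulting count of about $n/\log_2(N/M)$ generations is asymptotically exact.

The argument requires a population large enough to keep the sampling errors small. It does not cover the logarithmic populations treated in [3] and [4], where the algorithm relies on margins to recover from genetic drift.
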